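# A short proof of the consistency of purely random and scale-invariant forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau, Devroye, and Lugosi showed that a random forest whose trees are cut $k$ times is consistent if $k\to\infty$ and $k/n\to0$, both when the cuts are placed at uniformly random locations and when they are placed at uniformly random ranks. We give one short proof of both statements under the original hypotheses. It uses a symmetry identity and an inequality for a single cut. No information about the depth of the trees and no general consistency theorem is needed.

## 1 Introduction

A random forest, in the sense of Breiman [5], classifies a point by letting many randomized trees vote. A basic test of such a rule is whether its probability of error approaches the Bayes risk without any smoothness assumption. Biau, Devroye, and Lugosi [2, Theorems 3.1 and 3.2] settled this for two models: the *purely random forest* of Breiman [4], and a *scale-invariant forest*, which only looks at the ranks of the observations. Together, these two statements are the theorem proved here. The results of [2] on nearest neighbors, bagging, and greedy trees are separate, and we do not discuss them.

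The original argument has three substantial ingredients. The first is the consistency theorem for partitioning rules of Devroye, Györfi, and Lugosi [7, Theorem 6.1]. The second is the result of Devroye [6] on the number of full levels of a random binary search tree. The third, for the scale-invariant forest, is a computation involving all the spacings between the points of a cell. Among later works, the closest is that of Gao and Zhou [8], who estimate the depth of a cell directly and obtain a rate for the purely random forest under a Lipschitz condition. Scornet [10] treats balanced, data-independent trees by Stone's theorem [11]. Bladt and Lemvig [3] give elementary proofs for honest trees when the features have a continuous density bounded away from zero.

Our proof needs none of the three ingredients. As in [2], we study the product of the number of points in a cell and its width. A purely random cut divides the second factor uniformly, and a scale-invariant cut divides the first. In either case it is enough to bound the randomly divided factor by its larger part, so spacings never appear. The sum of these products then contracts in mean at every step of the construction, so depth never appears either. Finally, the symmetry that links this sum to the cell of the query point also bounds the risk directly. Beyond elementary probability, we use only the density of Lipschitz functions in $L^1$.

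Several ideas are borrowed. The sum just mentioned, the use of exchangeability to weight cells by their cardinalities, the constant $3/4$ for a uniform cut, and the factor $2$ in passing from trees to forests all come from [2]. Approximating the regression function by a continuous one is the classical device of Stone [11]. Counting the query point as an observation with response zero is familiar from the forecasters of Vovk [12] and Azoury and Warmuth [1].

In Section 2 we bound the risk of a forest built on symmetric partitions. In Section 3 we define the two models and prove their consistency.

## 2 Voting in symmetric partitions

The data $D_n=((X_1,Y_1),\ldots,(X_n,Y_n))$ and the test pair $(X,Y)$ are drawn independently from one distribution on $\mathbb R^d\times\{0,1\}$. Write $\mu$ for the law of $X$, and put

$$f(x)=\mathbb E[2Y-1\mid X=x],\qquad g^*(x)=\mathbb 1_{\{f(x)\ge0\}},\qquad L^*=\mathbb P\{g^*(X)\ne Y\}.$$

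Let $G$ be a decision computed from $X$, $D_n$, and independent randomization, and let $L(G)=\mathbb P\{G\neq Y\mid D_n\}$. Given these inputs, the decision $g^*(X)$ is wrong with probability $(1-|f(X)|)/2$, and the opposite decision with probability $(1+|f(X)|)/2$. Hence $L(G)\ge L^*$ and

$$\mathbb EL(G)-L^*=\mathbb E\left[|f(X)|\,\mathbb 1_{\{G\ne g^*(X)\}}\right].\tag{1}$$

*Consistency* means that $L(G)\to L^*$ in probability as $n\to\infty$. It follows if (1) tends to zero.

Set $X_0=X$, and let $Z$ be independent of $(X,Y,D_n)$. Suppose that $Z$ and $X_0,\ldots,X_n$ determine a partition of the indices $\{0,\ldots,n\}$ into *cells*. We call the partition *symmetric* if, almost surely, renumbering the points while keeping $Z$ fixed does not change which points are grouped together. Let $A$ be the cell containing $0$, and define

$$\widehat f=\frac1{|A|}\sum_{i\in A\setminus\{0\}}(2Y_i-1),\qquad g_n(X,Z)=\mathbb 1_{\{\widehat f\ge0\}}.$$

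Thus $g_n$ is the majority label among the training points in the cell of $X$, with ties going to $1$. Given independent copies $Z_1,\ldots,Z_m$ of $Z$, the *voting* and *averaged* classifiers are

$$g_n^{(m)}=\mathbb 1_{\{\frac1m\sum_{j=1}^m g_n(X,Z_j)\ge1/2\}},\qquad \overline g_n=\mathbb 1_{\{\mathbb E_Z\,g_n(X,Z)\ge1/2\}},$$

where $\mathbb E_Z$ integrates over $Z$ only.

Symmetry is used through a single identity. Attach to each cell $C$ a number $F(C)\ge0$ that is computed from $Z$ and the points and is unaffected by renumbering. The points are exchangeable, so the value of $F$ at the cell containing $i$ has the same mean for every $i$. Averaging over $i$ gives

$$\mathbb EF(A)=\frac1{n+1}\,\mathbb E\sum_C|C|\,F(C).\tag{2}$$

**Proposition 2.1** *Consider a symmetric partition with at most $k+1$ cells, and let $G$ be $\overline g_n$ or any $g_n^{(m)}$. For every bounded measurable $h:\mathbb R^d\to\mathbb R$,*

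$$\mathbb EL(G)-L^*\le2\sqrt{\frac{k+1}{n+1}}+4\int|f-h|\,d\mu+2\,\mathbb E\max_{i\in A}|h(X_i)-h(X)|.$$

PROOF. The decision $G$ can differ from $g^*(X)$ only if at least half of the votes do. A vote $g_n(X,Z)$ can differ from $g^*(X)$ only if $\widehat f\,f(X)\le0$, in which case $|f(X)|\le|\widehat f-f(X)|$. Therefore, by (1),

$$\mathbb EL(G)-L^*\le2\,\mathbb E\left[|f(X)|\,\mathbb 1_{\{g_n(X,Z)\ne g^*(X)\}}\right]\le2\,\mathbb E|\widehat f-f(X)|.$$

Writing $\varphi_C=|C|^{-1}\sum_{i\in C}\varphi(X_i)$ for the average of a function $\varphi$ over a cell, we have

$$|\widehat f-f(X)|\le|\widehat f-f_A|+|f-h|_A+|h_A-h(X)|+|h(X)-f(X)|.$$

The second term has mean $\int|f-h|\,d\mu$, by (2) with $F(C)=|f-h|_C$. The fourth has the same mean, and the third is at most $\max_{i\in A}|h(X_i)-h(X)|$.

For the first term, condition on $Z,X_0,\ldots,X_n$. Then $|A|(\widehat f-f_A)$ is the constant $-f(X)\in[-1,1]$ plus $|A|-1$ independent centered variables $2Y_i-1-f(X_i)$, each of variance at most $1$. Its conditional second moment is thus at most $|A|$. By (2) with $F(C)=1/|C|$,

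$$\mathbb E(\widehat f-f_A)^2\le\mathbb E\frac1{|A|}\le\frac{k+1}{n+1},$$

and the Cauchy–Schwarz inequality completes the proof. □

## 3 The two random forests

In both models a tree starts from a single leaf and grows in $k=k_n$ steps. Step $j$ picks one of the $j$ current leaves and one of the $d$ coordinates, uniformly and independently, and cuts that leaf in two along that coordinate. Leaves containing no points remain eligible. The position of the cut is set by a fresh random variable $U$, uniform on $(0,1)$.

In the *purely random* tree, the leaves are boxes and the root is $[0,1]^d$. The chosen side of the box is divided in the proportions $U$ and $1-U$. Points on the cut are assigned by any fixed convention.

In the *scale-invariant* tree, suppose that the leaf holds $N$ of the points $X_0,\ldots,X_n$. (The query point is counted, as it is in [2].) Put $I=\lfloor(N+1)U\rfloor$, which is uniform on $\{0,\ldots,N\}$. The $I$ points that are lowest in the chosen coordinate go to the left child, and the others go to the right child. If $X$ has non-atomic marginals, there are almost surely no ties.

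Let $Z$ list, for each step, the number of the chosen leaf in left-to-right order, the coordinate, and $U$. Neither construction refers to the numbering of the points. In both, therefore, the nonempty leaves form a symmetric partition with at most $k+1$ cells. The associated forests are the classifiers $\overline g_n$ and $g_n^{(m)}$ of Section 2.

**Theorem 3.1** (Biau, Devroye, and Lugosi [2]) *Let $k\to\infty$ and $k/n\to0$ as $n\to\infty$.*

*(i) The purely random forest is consistent for every distribution of $(X,Y)$ such that $X$ takes its values in $[0,1]^d$.*

*(ii) The scale-invariant forest is consistent for every distribution of $(X,Y)$ such that $X$ has non-atomic marginals in $\mathbb R^d$.*

*Both statements hold for $\overline g_n$, and for $g_n^{(m)}$ with any number $m=m_n\ge1$ of trees.*

PROOF. In case (ii), apply an increasing homeomorphism from $\mathbb R$ onto $(0,1)$ to each coordinate. This changes neither the decisions nor $L^*$, so in both cases we may assume that $X\in[0,1]^d$.

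Fix a coordinate $s$. For a leaf $C$, let $|C|$ be its number of points, and define its *width* $w(C)$ as follows. In case (i), it is the length of the $s$-th side of the box. In case (ii), it is the largest difference between the $s$-th coordinates of two of its points, or $0$ if $|C|\le1$. Let

$$\Phi_j=\sum_C|C|\,w(C),$$

where the sum is over the leaves present after $j$ steps. Then $\Phi_0\le n+1$.

Condition on the points and on the first $j-1$ steps. Suppose that a leaf with $N$ points and width $w$ is cut into leaves with $N',N''$ points and widths $w',w''$. Since $N'+N''=N$ and $w',w''\le w$, no cut increases the sum. We claim that for a cut along coordinate $s$, averaging over $U$ gives

$$\mathbb E\left[N'w'+N''w''\right]\le\tfrac56Nw.\tag{3}$$

In case (i),

$$N'w'+N''w''\le Nw\max(U,1-U),$$

which has mean $\frac34Nw$. In case (ii), we may assume that $N\ge2$, since otherwise $w=0$. The children lie on opposite sides of the cut, so $w'+w''\le w$ and

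$$N'w'+N''w''\le w\max(I,N-I)\le w\left(N-\frac{I(N-I)}{N-1}\right).$$

The last step is the inequality $I(N-I)\le(N-1)\min(I,N-I)$. As $\mathbb E[I(N-I)]=N(N-1)/6$, the claim follows.

At step $j$, each leaf is cut along coordinate $s$ with probability $1/(dj)$. Hence (3) gives

$$\mathbb E\Phi_j\le\left(1-\frac1{6dj}\right)\mathbb E\Phi_{j-1}.$$

By (2) with $F=w$, and since $\sum_{j\le k}1/j\ge\log(k+1)$,

$$\mathbb Ew(A)=\frac{\mathbb E\Phi_k}{n+1}\le\prod_{j=1}^k\left(1-\frac1{6dj}\right)\le(k+1)^{-1/(6d)}.$$

For every $i\in A$, the $s$-th coordinates of $X_i$ and $X$ differ by at most $w(A)$. Let $h$ be $\lambda$-Lipschitz on $[0,1]^d$ for the $\ell^1$ norm. Summing over $s$ and applying Proposition 2.1, we obtain, for $G=\overline g_n$ or $G=g_n^{(m)}$,

$$\mathbb EL(G)-L^*\le2\sqrt{\frac{k+1}{n+1}}+4\int|f-h|\,d\mu+2\lambda d\,(k+1)^{-1/(6d)}.\tag{4}$$

For fixed $h$, the first and last terms tend to zero. The middle term can be made arbitrarily small by the choice of $h$. Indeed, for any Borel probability measure $\mu$ on the cube, continuous functions are dense in $L^1(\mu)$ (Rudin [9, Theorems 2.18 and 3.14]), and they are uniform limits of polynomials, which are Lipschitz on the cube. Thus $\mathbb EL(G)\to L^*$. □

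**Remark.** For the purely random forest, (3) holds with $3/4$ in place of $5/6$, so (4) holds with $4d$ in place of $6d$. If $f$ is Lipschitz, taking $h=f$ and $k=\lceil n^{2d/(2d+1)}\rceil$ gives an expected excess risk of $O(n^{-1/(4d+2)})$. The rate obtained for this model in [8] is $O(n^{-1/(8d+2)})$. □

**Remark.** Non-atomic marginals were needed only to rule out ties. Suppose that each of $X_0,\ldots,X_n$ carries an independent uniform tag, and that ties are broken by comparing tags. The tagged points are exchangeable, and a cut along coordinate $s$ still satisfies $w'+w''\le w$. The same proof, applied to the tagged points, shows that this version of the scale-invariant forest is consistent for every distribution of $(X,Y)$. □
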